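# The Price of Sparse Perturbations in Zeroth-Order Optimization with Sparse Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse perturbations have been proposed for stochastic zeroth-order (SZO) optimization on the grounds that gradients are often sparse, with an iteration bound proportional to the average number $\hat n$ of perturbed coordinates. We show that the optimal dependence on $\hat n$ is the reciprocal one. Even if function values are exact and every gradient has only $O(\log n)$ nonzero entries, any randomized method needs $\Omega(n/(\hat n\epsilon^2))$ evaluations to find an $\epsilon$-stationary point of a smooth function on $\mathbb R^n$. This is tight for $\hat n=O(n/\log^2 n)$. For sparser gradients a polynomial saving exists, and we obtain it from Brouwer's fixed point theorem. If gradients have $s$ nonzero entries, with $s$ a large constant and $\epsilon$ small, the optimal total number of coordinate changes lies between $n^{1-O(1/s)}\epsilon^{-2}$ and $n^{1-\Omega(1/s^2)}\epsilon^{-2}$.

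## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient and initial optimality gap $\Delta$, and put $K=L\Delta/\epsilon^2$. Gradient descent reaches gradient norm $\epsilon$ in $O(K)$ steps, and random search with dense perturbations does so with $O(nK)$ function values [9]. Ohta, Berger, Sokolov and Riezler [10] observe that the gradients of their networks are sparse, and they perturb only the coordinates in a mask. Their Theorem 1 replaces $n$ by the average mask size $\hat n$.

For arbitrary masks this cannot hold. The proof identifies $\mathbb E[\langle\nabla f,\bar u\rangle\bar u]$ with $\nabla f$, whereas for a masked Gaussian $\bar u$ it equals the masked gradient. This objection leaves the motivation intact, however. If every gradient has at most $s$ nonzero entries, then a perfect mask of size $s$ exists at every point. One may hope to track it cheaply, for instance by searching for new coordinates only occasionally.

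We ask how much any such scheme can achieve. Our measure is the total number of coordinates that change between consecutive evaluations, which is of order $\hat nT$ for $T$ evaluations. Coordinatewise finite differences need $O(nK)$ changes without any sparsity. Our main result is that $\Omega(nK)$ changes are necessary as soon as $s\ge\log n$. The best possible number of evaluations is then
$$T=\Theta\Big(\frac n{\hat n}\cdot\frac{L\Delta}{\epsilon^2}\Big)\qquad\text{for }1\le\hat n\le n/s^2 .$$
Dense perturbations need only $O(sK)$ evaluations on the same functions. Thus it is the sparsity of the perturbations that brings the dimension back.

We also show that $s$ must grow with $n$ for this conclusion to hold. For $100\le s\le n/2$ and large $K$, the optimal number of changes is at least $cn^{1-100/s}K$ and at most $Csn^{1-c/s^2}K$. Here and below, $c$ and $C$ are positive absolute constants.

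## 2 Related Work

The analysis of [10] extends work on linear models [12], where the input reveals the support of the gradient. It has been reused, for the masked gradient, in language model fine-tuning [7]. When weights are perturbed in place [8], our cost is a lower bound on the number of weights written.

Methods for sparse gradients with unknown support use dense perturbations [2, 3, 14]. In particular, ZORO [3] needs $O(sK\log n)$ evaluations in the nonconvex case, under an additional Hessian bound. Our Theorem 2 is a simple variant of this compressed sensing approach.

The closest lower bound is due to Xia and Yuan [15]. Building on [4], they prove that $\Omega(nK)$ exact values are necessary when $n\ge CK\log(2+K)$. Their instances are randomly rotated and have dense gradients, and no such bound on the number of evaluations can hold for sparse gradients. For coordinate changes, we obtain the same order with logarithmically sparse gradients and with no upper limit on $K$.

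Lower bounds in fixed dimension do apply to sparse gradients, but contain no factor $n$. Following [6, 13], Ou, Paudice and Wang [11] proved $\tilde\Omega(K)$ in dimension six, and Zhou, Liu and Suzuki [16] proved $\Omega(K)$ in dimension seven. Our construction shares two ideas with [11]: nested rooms with hidden exits, and a coupling of two instances at a random breakpoint, which is related to the adversary method of [1]. Our addition is a device that makes each step along the path cost $\Omega(n)$ coordinate changes. It adds only one nonzero entry to the gradient and creates no stationary point. Our proofs do not rely on the results of these papers.

## 3 Perturbation Budgets for Objectives with Sparse Gradients

We consider differentiable functions $f:\mathbb R^n\to\mathbb R$ such that, for all $w,w'$,
$$\|\nabla f(w)-\nabla f(w')\|\le L\|w-w'\|,\qquad f(0)-\inf f\le\Delta,\qquad\|\nabla f(w)\|_0\le s .$$
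Here $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. A *method* chooses points $v^{(1)},\dots,v^{(T)}$, adaptively and possibly at random, and observes the exact value of $f$ at each. It then outputs an arbitrary point $w$, and *succeeds* if $\|\nabla f(w)\|\le\epsilon$. Lower bounds for exact values also cover stochastic objectives. With $v^{(0)}=0$, the *budget* of a run is
$$W=\sum_{k=1}^T\|v^{(k)}-v^{(k-1)}\|_0 .$$
Let $\mathcal W(n,s,K)$ be the infimum of $\sup_f\mathbb E W$ over methods that succeed with probability at least $2/3$ on every such $f$. By rescaling, it depends on $L,\Delta,\epsilon$ only through $K$.

Algorithm 1 of [10] is a method in this sense. Its perturbations and updates lie inside the current mask, and pruning resets only coordinates that were initially nonzero or have since been updated. With a fixed number of samples per iteration, its budget is therefore $O(n+\hat nT)$. Evaluations used to select a mask are counted like all others.

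## 4 Lower Bound for Sparse SZO Optimization

The hard function has a long descending path in $s-1$ known coordinates. At many places the path is interrupted unless one further coordinate, a *key*, has a suitable value. A method must either find the key among the remaining coordinates or guess where the path continues. Proofs are given in the appendix.

Let $100\le s\le n/2$ and $d=s-2$. Write $w=(t,z,y)\in\mathbb R\times\mathbb R^d\times\mathbb R^{n-d-1}$, and think of $t$ as time. With a sufficiently large absolute constant $b_*$, define
$$b=\max\{b_*,n^{40/d}\},\quad b_j=b^{1.1^j},\quad\tau_j=b_j^{3/2},\quad\rho_0=\frac{b_1}{20000},\quad\rho_j=b_{j+1}\ \ (j\ge1).$$
Then $8b_j\le\rho_j\le\tau_j$.

Let $\eta(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. In any dimension put $\chi(z)=\eta(2-2\|z\|)$. Since $6\eta(1-\eta)\le\eta'\le3/2$,
$$12\chi(1-\chi)\le\|\nabla\chi\|\le3.\tag{1}$$
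The *well* with depth $h$, center $p$ and radius $r$ is the function $h\chi((z-p)/r)$. Its *ball* is $B(p,r)$ and its *floor* is $B(p,r/2)$.

**The path.** A stack of wells evolves with $t$. Unless stated otherwise, the top well deepens at rate $2$ and nothing else changes. A *block of level $j$ with center $p$* starts when the top well has center $p$ and radius $\rho_j$. Within it, a *move to* $(q,r)$ lasts for time $\rho_j$. It interpolates the center and radius of the top well from their present values to $q$ and $r$, with weight $\eta(\text{elapsed time}/\rho_j)$. The block has five steps.

- **(a)** Wait for time $\tau_j$. Push a well with depth $0$, center $p$ and radius $\rho_j$, and wait for time $\rho_j$. The well beneath the new one is the *room* of the block.
- **(b)** Move to $(p,b_j)$.
- **(c)** If $j\ge1$, repeat the following. Draw $q$ uniformly from $B(p,\rho_j/4)$, move to $(q,\rho_{j-1})$, and run a block of level $j-1$, called a *child*.
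- **(d)** Draw the *exit* $e$ uniformly from $B(p,\rho_j/4)$, move to $(e,b_j)$, and wait for time $\tau_j$.
- **(e)** Over time $\tau_j$, transfer the depth of the room to the top well, with weight $\eta(\text{elapsed time}/\tau_j)$. This is in addition to the rate $2$. Then delete the room.

All offsets $q-p$ and $e-p$ are independent. Only centers are random; times, depths and radii are not. Blocks of level $0$ are *leaves*. A block of level $j\ge1$ has as many children as possible subject to lasting at most $b_{j-1}^2/2$.

The whole path is one *root* block with center $0$ and level $J\ge1$. The root may have fewer children, but has at least one. It runs from time $\rho_J$ to a time $t_*$. Let $a(t)=|t|$ for $|t|\ge1$ and $a(t)=(t^2+1)/2$ otherwise. For $t\le\rho_J$ the stack is a single well with center $0$, radius $\rho_J$ and depth $a(t)+t$. After $t_*$ the one remaining well stays in place, and its rate of deepening falls linearly to $0$ at $t_*+1$.

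Let $Z(z)$ be radial with $Z(0)=0$. Its slope is $0$ up to radius $\rho_J/2-1$, is $1$ beyond radius $\rho_J/2$, and is linear in between. Define
$$f_0(t,z)=a(t)+Z(z)-\sum_{\text{wells at time }t}h\,\chi\Big(\frac{z-p}r\Big).$$

**Lemma 1.** *For every integer $N^*\ge1$, the root can be chosen to have $N\in[N^*/2,N^*]$ leaves. For every outcome of the draws, $\nabla f_0$ is $C$-Lipschitz, $f_0(0)-\inf f_0\le b^2N/2$, and $\|\nabla f_0\|\ge1/8$ whenever $t\le t_*$.*

**The keys.** Number the leaves in order of time. At the start of leaf $\ell$, draw a uniform coordinate $i_\ell$ of $y$ and a uniform phase $\varphi_\ell\in[0,2\pi)$. Let $p_\ell$ be the center of the leaf and $t_\ell$ the start of its step (d). Put
$$A=400\rho_0,\qquad\theta_\ell=\frac{y_{i_\ell}}A+\varphi_\ell,\qquad\omega(\theta)=\eta(4|\cos\theta|-1),$$
$$\beta_\ell(t,z)=\chi\Big(\frac{(t-t_\ell,\,z-p_\ell)}{b_1}\Big),\qquad\xi_\ell(t)=\eta\Big(1+\frac{t-t_\ell}{\rho_0}\Big)\,\eta\Big(2-\frac{t-t_\ell}{\rho_0}\Big).$$
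With $V(t,z)$ denoting the top well at time $t$, the hard function is
$$f(t,z,y)=f_0(t,z)+\sum_{\ell=1}^N\Big[\omega(\theta_\ell)\,\xi_\ell(t)\,V(t,z)+A\,\beta_\ell(t,z)\sin\theta_\ell\Big].\tag{2}$$
When $\omega(\theta_\ell)=1$, the first term erases the top well during its move to the exit. The second term prevents the resulting dead end from being stationary.

**Lemma 2.** *The gradient of $f$ is $s$-sparse and $C$-Lipschitz, and $f(0)-\inf f\le b^2N$. Moreover, $\|\nabla f\|\ge1/16$ unless $t>t_*$ and $z$ lies in the ball of the last well.*

The *past* of leaf $\ell$ consists of all draws up to and including its center. We define a *private region* $\mathcal P_\ell\subset\mathbb R\times\mathbb R^d$ that contains whatever the past does not determine. Its slice at time $t$ is empty if $t\le t_\ell+\rho_0$. For later $t$, take the smallest block containing both leaf $\ell$ and time $t$, and let $j$ be its level. Here time intervals are half-open and that of the root is extended to $+\infty$. If $t$ lies in a child of this block, the slice is the ball of radius $b_j$ about that child's center. Otherwise it is the ball of the top well.

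**Lemma 3.**

1. *If $(t,z)\notin\mathcal P_\ell$ and $\beta_\ell(t,z)=0$, then $f(t,z,y)$ is determined by the past of $\ell$. If $(t,z)\notin\mathcal P_\ell$ and $\omega(\theta_\ell)=1$, it is determined by the past and $\theta_\ell$.*
2. *If $\beta_{\ell'}(t,z)>0$ for some $\ell'>\ell$, or if $\|\nabla f(t,z,y)\|<1/16$, then $(t,z)\in\mathcal P_\ell$.*
3. *Fix all draws and a point $(t,z)$. Choose $\ell$ uniformly and redraw everything outside its past. The new private region of $\ell$ contains $(t,z)$ with probability at most $3/(nN)$.*

Guessing the continuation of the path is thus no cheaper than searching for the keys. This gives the main result.

**Theorem 1.** *If $100\le s\le n/2$ and $K\ge Cn^{100/s}$, then*
$$\mathcal W(n,s,K)\ge c\,n^{1-100/s}K .$$
*In particular, $\mathcal W(n,s,K)=\Theta(nK)$ whenever $s\ge\log n$ and $n,K\ge C$.*

For the algorithm of [10] this means $T=\Omega(nK/\hat n)$, with freezing or pruning and with any rule for choosing masks from function values. A guarantee of order $\hat nK$ is therefore impossible for $\hat n=o(\sqrt n)$, even with logarithmically sparse gradients.

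## 5 Algorithms for Objectives with Sparse Gradients

In this section $L=\epsilon=1$ and $\Delta=K\ge1$. Both algorithms use the standard fact that $2s$ fixed perturbations $\mu a_1,\dots,\mu a_{2s}$ determine an $s$-sparse gradient to any prescribed accuracy (Lemma 5).

### 5.1 Trading evaluations for sparsity

Split the coordinates into groups of size at most $\bar n$ and test each group with one masked Gaussian perturbation. Recover the gradient on the groups that respond, and take a gradient step.

**Theorem 2.** *For every integer $1\le\bar n\le n$, this method succeeds with probability at least $2/3$ using $O((n/\bar n+s)K)$ evaluations and budget $O((n+s^2\bar n)K)$.*

For $\bar n\le n/s^2$, an iteration makes $\Theta(n/\bar n)$ evaluations and $O(n)$ changes, so it changes $O(\bar n)$ coordinates per evaluation on average. Together with Theorem 1, this proves the rate $\Theta(nK/\hat n)$ stated in the introduction.

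### 5.2 Growing the mask

The preceding method touches all $n$ coordinates for each unit of descent. For very sparse gradients this can be avoided.

For a mask $I\subset\{1,\dots,n\}$, let $X_I$ be the subspace of vectors supported on $I$, and let $\nabla_If$ be the projection of $\nabla f$ onto it. Write $Q(r)=\{w:\|w\|_\infty<r\}$. Fix an integer $P\ge2$ and put
$$K_0=P^{s+1},\qquad\rho=6K_0,\qquad R=21P^s,\qquad\delta=\frac1{14\sqrt s}.$$
Let $\Gamma(I)$ be a smallest subset of $X_I\cap Q(\rho)$ with the following property: for every $S\subset I$ with $|S|\le s$ and every $x\in Q(\rho)$, some $\gamma\in\Gamma(I)$ has $\|\gamma_S-x_S\|\le\delta$.

> **Algorithm 1 (one phase).** Translate the current point to the origin and set $I_0=\emptyset$. For $k=0,1,2,\dots$ run the following round.
>
> 1. For each offset $0,\mu a_1,\dots,\mu a_{2s}$ in turn, evaluate $f$ on all of $\Gamma(I_k)$ shifted by that offset. For each $\gamma\in\Gamma(I_k)$, compute an $s$-sparse $g(\gamma)$ within distance $\delta$ of $\nabla f(\gamma)$.
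> 2. If some $\|g(\gamma)\|\le1-\delta$, output $\gamma$.
> 3. If some $f(\gamma-g(\gamma))\le f(0)-K_0+1$, start a new phase at $\gamma-g(\gamma)$.
> 4. Otherwise set $I_{k+1}=I_k\cup\{i:|g_i(\gamma)|>2\delta\text{ for some }\gamma\}$.

Each dense offset is applied once per round and serves all points of $\Gamma(I_k)$. The next lemma implies that $O(K_0/P)$ rounds yield either a stationary point or a descent of about $K_0$.

**Lemma 4.** *Let $\nabla f$ be $1$-Lipschitz and $s$-sparse. For every chain $I_0\subset\dots\subset I_{R+1}$ there are $k\le R$ and $x\in X_{I_k}\cap Q(\rho)$ with*
$$\|\nabla_{I_{k+1}}f(x)\|<\tfrac12\qquad\text{or}\qquad f(x)<f(0)-K_0 .$$

The idea is as follows. Sparsity yields a low point at which $f$ ignores all coordinates added during a long stretch of the chain. By Brouwer's theorem, some gradient *ascent* trajectory through that stretch ends at this point, up to the ignored coordinates. The start of the trajectory is much lower, and it uses none of those coordinates.

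**Theorem 3.** *Algorithm 1 is deterministic and always succeeds. It uses $O(K/P+P^s)$ rounds, each with budget $O(sn+P^{Cs^2})$. Consequently, for $K\ge n^{1/s}$,*
$$\mathcal W(n,s,K)\le C\,s\,n^{1-c/s^2}K .$$

Hence the law $\mathcal W=\Theta(nK)$ fails when $s^2\log(2s)=o(\log n)$. For fixed $s$ and $K>1$, the choice $P=\lceil K^{1/(s+1)}\rceil$ also gives budget $O_s(nK^{s/(s+1)})$ for all sufficiently large $n$.

## 6 Conclusion

When the support of the gradient must be learned from function values, sparse perturbations cannot improve the worst-case rate. From gradient sparsity $\log n$ onward, the product of the number of evaluations and the average mask size cannot be made smaller than for finite differences. Constant sparsity allows a polynomial saving, whose exponent vanishes as $s$ grows.

We have not determined whether this exponent is of order $1/s$, $1/s^2$, or in between. Correspondingly, the sparsity at which the saving disappears is located only between $(\log n)^{1/2-o(1)}$ and $\log n$. Our constants are large and not optimized, and both algorithms use exact function values. The results concern the worst case and do not contradict the empirical gains reported in [10].

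## References

1. Aaronson, S.: Lower bounds for local search by quantum arguments. SIAM J. Comput. 35(4) (2006)
2. Balasubramanian, K., Ghadimi, S.: Zeroth-order nonconvex stochastic optimization: Handling constraints, high-dimensionality and saddle-points. arXiv:1809.06474
3. Cai, H., McKenzie, D., Yin, W., Zhang, Z.: Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. SIAM J. Optim. 32(2) (2022)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184 (2020)
5. Hartman, P., Nirenberg, L.: On spherical image maps whose Jacobians do not change sign. Amer. J. Math. 81 (1959)
6. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157
7. Liu, Y., et al.: Sparse MeZO: Less parameters for better performance in zeroth-order LLM fine-tuning. arXiv:2402.15751
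8. Malladi, S., et al.: Fine-tuning language models with just forward passes. In: NeurIPS (2023)
9. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. 17 (2017)
10. Ohta, M., Berger, N., Sokolov, A., Riezler, S.: Sparse perturbations for improved convergence in stochastic zeroth-order optimization. arXiv:2006.01759
11. Ou, W., Paudice, A., Wang, X.: Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959
12. Sokolov, A., Hitschler, J., Riezler, S.: Sparse stochastic zeroth-order optimization with an application to bandit structured prediction. arXiv:1806.04458
13. Vavasis, S.A.: Black-box complexity of local minimization. SIAM J. Optim. 3(1) (1993)
14. Wang, Y., Du, S., Balakrishnan, S., Singh, A.: Stochastic zeroth-order optimization in high dimensions. In: AISTATS (2018)
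15. Xia, Y., Yuan, X.-T.: On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652
16. Zhou, H., Liu, C., Suzuki, T.: Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689

## Appendix

### A Proof for Lemma 1

*Counting.* Let $D_j$ be the duration and $N_j$ the number of leaves of a block of level $j$ with the full number of children. We have $D_0\le6\tau_0$. For $j\ge1$, a block with $M\ge1$ children lasts
$$3\tau_j+3\rho_j+M(\rho_j+D_{j-1})\le M(7\tau_j+D_{j-1}).$$
Here $\tau_j=b_{j-1}^{1.65}$ and, inductively, $D_{j-1}\le b_{j-1}^{1.82}$. So $7\tau_j+D_{j-1}\le b_{j-1}^2/4$. A full block therefore has at least two children, and
$$b_{j-1}^2/4\le D_j\le b_{j-1}^2/2\le b_j^{1.82}.$$

The duration per leaf is at most $13b^{1.65}$ at level $1$. At level $j\ge2$ it grows by a factor of at most $1+7\tau_j/D_{j-1}\le1+28b_{j-2}^{-0.185}$, whatever the number of children. The product of these factors is at most $2$. Since $\rho_J$ is less than the duration of the root, $t_*\le52b^{1.65}N$.

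Choose $J$ with $N_{J-1}\le N^*<N_J$, and give the root $\lfloor N^*/N_{J-1}\rfloor$ children. Then $N\in[N^*/2,N^*]$. The total depth is $a(t)+t$ up to time $t_*$ and at most $2t_*+1$ afterwards. Hence $f_0\ge-t_*-1\ge-b^2N/2$, while $f_0(0)=0$.

*Invariants.* Let $\rho_J\le t\le t_*$. During the second wait of step (a), the top two wells have the same shape, and we treat them as one well. In step (b) the top well is concentric with the room.

By induction on $j$ and convexity, in steps (c)–(e) all wells above the room lie in $B(p,3\rho_j/8)$. This ball is inside the floor of the room and inside the set where $Z=0$. Consequently, on the ball of the top well, every other term of $f_0$ is constant in $z$ or radially nondecreasing about the top well's center.

Dots denote time derivatives. We claim that every well has $h\le r^2$, and that the top well satisfies
$$2\le\dot h\le2h/r,\qquad\|\dot p\|+|\dot r|\le3,\qquad\|\ddot p\|+|\ddot r|\le C/r.\tag{3}$$
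The last two bounds hold because a move lasts for time $\rho_j\ge r$ and changes the center and the radius by at most $\rho_j$ each.

For the depths, consider a block of level $j$ in steps (b)–(d). The wells above its room have total depth between $2\rho_j$ and $2D_j$. The well directly above the room has radius at most $\rho_j$, and at least $b_{j-1}$ (at least $b_0$ if $j=0$). Since $2D_j\le b_{j-1}^2$ and $2D_0\le b_0^2$, this well has $h\le r^2$. When it is on top, it also has $h\ge r$ and $\dot h=2$. Before step (b) of the root, the single well has depth between $2\rho_J$ and $\rho_J^2$.

In step (e), the room and the top well have total depth at most $2D_{j+1}\le b_j^2$. For the root the bound is $2t_*\le b_J^2$. The top well has $r=b_j$ and $h\ge2\tau_j$. Thus $2\le\dot h\le2+\frac32b_j^{1/2}\le2h/r$ and $|\ddot h|\le6$. This proves the claim.

*Smoothness.* Moves and transfers begin and end with zero speed, and a push changes neither $f_0$ nor its gradient. So $f_0$ is $C^1$, with locally Lipschitz gradient. Almost everywhere, the Hessian of a well in $(t,z)$ has norm at most
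$$C\Big(|\ddot h|+\frac{|\dot h|}r+\frac h{r^2}+\frac hr\big(\|\ddot p\|+|\ddot r|\big)\Big).$$
This is bounded by an absolute constant, by the claim. The same bound is immediate for $t\le\rho_J$ and $t\ge t_*$. It does not depend on $d$ because $\chi$ is radial. Below the top two wells, all wells are static and each lies in the floor of the one beneath it. So at most three wells contribute to the Hessian at any point. The Hessians of $a$ and $Z$ have norm at most $1$.

*Gradient bound.* For $t\le\rho_J$ we have $\partial_tf_0=-1$ on the floor of the well, and the radial derivative is at least $1$ elsewhere.

Now let $\rho_J\le t\le t_*$. Outside the ball of the top well, $\partial_tf_0\ge1$, since no other well deepens. Inside it, abbreviate $\chi=\chi((z-p)/r)$ and put $G=\|\nabla_z(h\chi)\|$. The invariants, (1) and (3) give
$$\|\nabla_zf_0\|\ge G\ge6\dot h\,\chi(1-\chi),\qquad\big|\partial_tf_0-\big(\dot h(1-\chi)-1\big)\big|\le3G .$$
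For the second inequality, note that either $\dot h=2$ and all other depths are constant, or the room's depth changes at rate $2-\dot h$ and $z$ is on its floor. The motion of the top well contributes at most $3G$.

Suppose $G<1/8$. If $\dot h(1-\chi)\in[1/2,3/2]$, then $\chi\ge1/4$ and $G\ge3/4$, a contradiction. Hence $|\partial_tf_0|\ge1/2-3/8=1/8$. ∎

### B Proof for Lemma 2

Where $\xi_\ell V>0$, we have $|t-t_\ell|\le2\rho_0$ and $\|z-p_\ell\|\le\rho_0$, so $\beta_\ell=1$. There we also have $V\le8\rho_0$, because the top well was pushed at time $t_\ell-2\rho_0$.

The $\ell$-th summand of (2) thus vanishes where $\beta_\ell=0$. Since $\tau_0>b_1$, its support lies strictly inside the time interval of leaf $\ell$. At most one coordinate of $y$ matters at any time, and so $\|\nabla f\|_0\le d+2=s$.

On the support of $\xi_\ell$, the well $V$ has value and gradient $O(\rho_0)$ and Hessian $O(1)$. The factor $\omega(\theta_\ell)\xi_\ell$ has gradient $O(1/\rho_0)$ and Hessian $O(1/\rho_0^2)$. The second term of the summand has Hessian $O(1/\rho_0)$. Hence $\nabla f$ is $C$-Lipschitz. The gap bound follows from $f(0)=0$ and $f\ge f_0-A$.

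Let $t\le t_*$. If the first term of the $\ell$-th summand is positive, then $\beta_\ell=1$ and $|\cos\theta_\ell|>1/4$. Using $|\omega'|\le6$,
$$|\partial f/\partial y_{i_\ell}|\ge\frac14-\frac{6\cdot8\rho_0}{A}>\frac18 .$$
Otherwise all first terms vanish. Being nonnegative, they then have zero gradient. The second terms change the gradient in $(t,z)$ by at most $3A/b_1<1/16$, so Lemma 1 gives $\|\nabla f\|\ge1/16$.

For $t>t_*$ and $z$ outside the ball of the last well, $\partial_tf=1$. ∎

### C Proof for Lemma 3

*Parts 1 and 2.* For $t\le t_\ell$, only the past and the key of $\ell$ enter (2). For $t_\ell\le t\le t_\ell+\rho_0$ we have $\xi_\ell=1$, and the exit enters only through $-(1-\omega(\theta_\ell))V$. This vanishes if $\omega(\theta_\ell)=1$ or $\beta_\ell=0$.

For later $t$, consider the block of level $j$ used to define the slice. The centers of its room and of all wells beneath belong to the past. All other wells, and the supports of the $\beta_{\ell'}$ with $\ell'>\ell$, lie in the slice. Indeed, a child of level $j-1$, together with the supports of its functions $\beta_{\ell'}$, stays within distance $b_j$ of its center. This is immediate for $j=1$ and follows inductively from $\rho_{j-1}/4+b_{j-1}\le b_j$. The statement about small gradients follows from Lemma 2.

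*Part 3.* Fix $\ell$ with a nonempty slice at time $t$, and let $j$ be the level used to define it. If $j=0$, or if $t$ lies in a child, the slice has radius $b_j$. Its center is redrawn uniformly in a ball of radius $\rho_j/4$. It therefore contains $z$ with probability at most $(4b_j/\rho_j)^d$.

Otherwise the slice has center $(1-\alpha)e+\alpha q$ and radius at most $(1-\alpha)b_{j-1}+\alpha b_j$, for a deterministic $\alpha\in[0,1]$. Here $e$ is the exit of a child, and $q$ is the next child's center or the block's own exit. Both are redrawn. Given the center of the former child, they are independent and uniform in balls of radii $\rho_{j-1}/4$ and $\rho_j/4$.

If $(1-\alpha)b_{j-1}\ge\alpha b_j$, condition on $q$. The probability is then at most $(8b_{j-1}/\rho_{j-1})^d$. In the other case, conditioning on $e$ gives $(8b_j/\rho_j)^d$.

For large $b_*$ we have $8b_j/\rho_j\le b_j^{-1/20}$ for all $j$. The probability is thus at most $b^{-d/20}$ for $j=0$ and $b_{j-1}^{-d/20}$ for $j\ge1$. Time $t$ lies in at most one block of each level. So level $0$ arises for at most one leaf, and level $j\ge1$ for at most $N_j\le b_{j-1}^2$ leaves. Since $d\ge80$ and $b_{j+1}\ge2b_j$, the average over $\ell$ is at most
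$$\frac1N\Big(b^{-d/20}+\sum_{j\ge1}b_{j-1}^{-d/40}\Big)\le\frac{3b^{-d/40}}N\le\frac3{nN}.\qquad∎$$

### D Proof for Theorem 1

Consider a method that succeeds with probability at least $2/3$ at accuracy $1/20$ on every function (2). We may assume $\mathbb EW<\infty$. We show that $\mathbb EW\ge nN/60$ when the function is random.

*Deferred phases.* Let $\sigma_\ell$ be the index of the first evaluation with $\beta_\ell>0$, or $\infty$ if there is none. No earlier answer depends on $\varphi_\ell$. We may therefore draw an independent uniform angle $u_\ell$ in advance, and choose $\varphi_\ell$ at evaluation $\sigma_\ell$ so that $\theta_\ell=u_\ell$ modulo $2\pi$ there. This preserves the joint law of the run, the centers, the exits and the indices $i_\ell$. Let $\mathcal S$ denote all draws in this form.

*Coupling.* Choose $\ell$ uniformly. Obtain $\mathcal S'$ from $\mathcal S$ by keeping the past of $\ell$ and the angle $u_\ell$, and redrawing everything else, including $i_\ell$. The pair $(\mathcal S,\mathcal S')$ is exchangeable given $\ell$. Run the method on both with the same internal randomness, and regard the output as a final step.

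Say that step $k$ *exposes* $\mathcal S$ in either of two cases:

- its $(t,z)$-part lies in $\mathcal P_\ell$;
- it is an evaluation with $k>\sigma_\ell$ that changes the coordinate $y_{i_\ell}$.

Define exposure of $\mathcal S'$ in the same way.

Suppose $\omega(u_\ell)=1$. From evaluation $\sigma_\ell$ until one of the two instances is exposed, $\theta_\ell=u_\ell$ in both. By Lemma 3(1) and induction on $k$, the two runs choose the same points up to and including the first exposing step.

The event $\omega(u_\ell)=1$ has probability $2/3$. By Lemma 3(2), the output of the run on $\mathcal S$ lies in $\mathcal P_\ell$ with probability at least $2/3$. So, with probability at least $1/3$, we have $\omega(u_\ell)=1$ and a first exposing step exists. By exchangeability, with probability at least $1/6$ this happens and that step exposes $\mathcal S'$. Thus
$$\Pr\big[\text{in the run on }\mathcal S\text{, some step exposes }\mathcal S'\text{ and no earlier step exposes }\mathcal S\big]\ge\tfrac16.\tag{4}$$

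*Bounding (4) by the budget.* Fix $\mathcal S$ and the internal randomness. This fixes the run on $\mathcal S$ and its budget $W$, independently of $\ell$ and the redrawn variables. The run has at most $W+2$ distinct points, including its output. By Lemma 3(3), one of them lies in the private region of $\mathcal S'$ with probability at most $3(W+2)/(nN)$.

For $\ell'>\ell$, evaluation $\sigma_{\ell'}$ exposes $\mathcal S$, by Lemma 3(2). An exposure through the redrawn key therefore contributes to (4) only at a step $k$ with
$$\sigma_\ell<k\le\min_{\ell'>\ell}\sigma_{\ell'} .$$
Let $W_\ell$ be the budget spent on these steps. The sets of steps are disjoint for different $\ell$, so $\sum_\ell W_\ell\le W$. The redrawn index is uniform among at least $n/2$ coordinates. This kind of exposure thus has probability at most $\frac1N\sum_\ell 2W_\ell/n\le2W/(nN)$.

Taking expectations gives $1/6\le(5\,\mathbb EW+6)/(nN)$. Since $n\ge200$, we obtain $\mathbb EW\ge nN/60$.

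*Parameters.* By Lemma 2, the instances have $L\Delta/\epsilon^2\le C_1b^2N$ for an absolute constant $C_1$. Also $b^2\le b_*^2n^{100/s}$. Taking $N^*=\lfloor K/(C_1b^2)\rfloor\ge1$ proves the first claim.

For the second claim, use sparsity $\lceil\log n\rceil$ and the monotonicity of $\mathcal W$ in $s$. The matching upper bound is gradient descent with coordinatewise finite differences. ∎

### E Proof for Theorem 2

Use $\lceil n/\bar n\rceil$ groups and a threshold $\zeta>0$. For each group $I$, draw a standard Gaussian $u\in X_I$. Estimate $\langle u,\nabla f\rangle$ by a difference quotient with error less than $\zeta$, and flag the group if the estimate has absolute value at least $\zeta$.

A group with $\nabla_If=0$ is never flagged, so at most $s$ groups are flagged. A group with $\|\nabla_If\|\ge1/(16\sqrt s)$ is missed with probability at most $32\zeta\sqrt s$. For small $\zeta$, with probability at least $2/3$ no such group is missed in $\lfloor4K\rfloor+1$ iterations. We stop after that many iterations in any case.

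On this event the gradient on the unflagged groups has norm at most $1/16$. Lemma 5, applied to the union of the flagged groups, gives an $s$-sparse $g$ with $\|g-\nabla f\|\le1/8$. If $\|g\|\le7/8$, output the current point. Otherwise the step $-g$ lowers $f$ by at least $\|g\|^2/2-\|g\|/8>1/4$, which can happen at most $4K$ times.

An iteration uses $O(n/\bar n+s)$ evaluations. The tests change $O(n)$ coordinates and the recovery changes $O(s^2\bar n)$. ∎

### F Proof for Lemma 4

Suppose the conclusion fails, and write $X_k=X_{I_k}$. Call a pair of nonnegative integers $(k,M)$ *attainable* if $k\le M/(P-1)$ and some $x\in X_k\cap Q(P^s+M/2)$ has $f(x)<f(0)+1-M/8$. The pair $(0,0)$ is attainable.

Let $(k,M)$ be attainable with $M<8(K_0+1)$. We construct an attainable pair with larger $M$. Put $r=P^s+M/2$ and $\lambda=f(0)+1-M/8$. Then
$$k+P^s\le17P^s+8\le R,\qquad r+P^s\le2P^s+4K_0+4\le\rho.\tag{5}$$

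*A stretch of ignored coordinates.* Set $k_0=k$ and $k_j=k+P^{j-1}$ for $1\le j\le s+1$. Let $\nu_j$ be the maximum of $\|\nabla_{I_{k_j}}f\|_0$ over the nonempty set $\{x\in X_{k_j}\cap Q(r):f(x)<\lambda\}$. Since $0\le\nu_0\le\dots\le\nu_{s+1}\le s$, we have $\nu_{j-1}=\nu_j$ for some $j$. Put $k'=k_{j-1}$ and $m=k_j-k'$. Then $1\le m\le P^s$ and $k'-k\le m/(P-1)$.

Let $x$ attain $\nu_{j-1}$. It also attains $\nu_j$, and the support of $\nabla_{I_{k_j}}f(x)$ lies in $I_{k'}$. Let $\Pi$ be the projection onto $X_{k'}$. Lemma 6, applied to the restriction of $f$ to $X_{k'+m}\cap Q(r)$, gives
$$f(x')<\lambda\quad\text{for all }x'\in X_{k'+m}\cap Q(r)\text{ with }\Pi x'=x.\tag{6}$$

*The fixed point.* Let $\mathcal B$ be the closed Euclidean ball of radius $m/2$ about $x$ in $X_{k'}$. For $v\in\mathcal B$ define $v_0=v$ and
$$v_{l+1}=v_l+\frac{g_l}{2\|g_l\|},\qquad g_l=\nabla_{I_{k'+l+1}}f(v_l),\qquad0\le l<m .$$
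Inductively $v_l\in X_{k'+l}\cap Q(r+m)$. By (5) and our assumption, $\|g_l\|\ge1/2$. So $v_m$ is well defined and continuous in $v$, and smoothness gives
$$f(v_{l+1})\ge f(v_l)+\tfrac12\|g_l\|-\tfrac18\ge f(v_l)+\tfrac18 .$$

Since $\|v_m-v\|\le m/2$, the continuous map $v\mapsto x-\Pi(v_m-v)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $v$, and then $\Pi v_m=x$. The coordinates of $v_m$ outside $I_{k'}$ have absolute value at most $m/2<r$. Hence (6) applies to $v_m$, and
$$f(v)\le f(v_m)-m/8<\lambda-m/8,\qquad v\in X_{k'}\cap Q(r+m/2).$$
Thus $(k',M+m)$ is attainable.

Repeat until $M\ge8(K_0+1)$ for the first time. By (5), the last point $v$ lies in $X_{k'}\cap Q(\rho)$ with $k'\le R$. It satisfies $f(v)<f(0)-K_0$, a contradiction. ∎

### G Proof for Theorem 3

*Masks stay small.* Put $H=\lceil2\rho\sqrt s/\delta\rceil=P^{O(s)}$. Every $i\in I_k$ has $|\partial_if|>\delta$ somewhere in $Q(\rho)$. By Lemma 6, this inequality holds on a whole slice of $Q(\rho)$ obtained by fixing at most $s$ coordinates. A uniform point of $Q(\rho)$ lies within distance $\delta$ of this slice with probability at least $H^{-s}$, and then $\partial_if\ne0$ there. Summing over $i$ and using sparsity gives $|I_k|\le sH^s$.

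*The sets $\Gamma(I)$ are small.* We have $\Gamma(\emptyset)=\{0\}$. For $I\ne\emptyset$, take the midpoints of $H$ equal subintervals of $(-\rho,\rho)$. There are at most $(H|I|)^s$ assignments of these values to $\min\{s,|I|\}$ coordinates of $I$. A random grid point of $X_I$ matches each with probability at least $H^{-s}$. By a union bound, some set of at most $1+sH^s\log(H|I|)$ grid points matches all of them. Hence $|I_k|$ and $|\Gamma(I_k)|$ are at most $P^{O(s^2)}$.

A round switches offsets $O(s)$ times, at cost at most $n$ each. Every other evaluation changes at most $|I_k|+2s$ coordinates. This proves the bound on the budget of a round.

*The set $\Gamma(I)$ represents the whole box.* We claim that for every $x\in X_I\cap Q(\rho)$, some $\gamma\in\Gamma(I)$ satisfies
$$\|g(\gamma)-\nabla f(x)\|\le4\delta,\qquad f(\gamma-g(\gamma))\le f(x)+1.\tag{7}$$
Apply Lemma 6 on the box $\{w\in Q(\rho):|w_i|<\delta/\sqrt n\text{ for }i\notin I\}$, with the open $\delta$-neighborhood of $(f(x),\nabla f(x))$. We obtain $x'$ and a set $S$ with $|S|\le s$ such that $(f,\nabla f)$ lies in this neighborhood at every point of the box that agrees with $x'$ on $S$.

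Choose $\gamma$ within distance $\delta$ of $x'$ on $S\cap I$. Let $x''$ equal $x'$ on $S$ and $\gamma$ elsewhere. Then $x''$ is such a point and $\|x''-\gamma\|\le2\delta$, which gives the first inequality. For the second, smoothness yields
$$f(\gamma)\le f(x'')+2\delta\|\nabla f(\gamma)\|+2\delta^2\le f(x)+\delta+4\delta^2+\tfrac12\|\nabla f(\gamma)\|^2,$$
$$f(\gamma-g(\gamma))\le f(\gamma)-\tfrac12\|\nabla f(\gamma)\|^2+\tfrac12\delta^2 .$$
Adding these proves (7).

*Counting rounds.* Suppose round $k$ reaches step 4. Since $g(\gamma)$ is $s$-sparse, (7) shows that every $x\in X_{I_k}\cap Q(\rho)$ satisfies
$$\|\nabla_{I_{k+1}}f(x)\|\ge(1-\delta)-2\delta\sqrt s-4\delta\ge\tfrac12,\qquad f(x)>f(0)-K_0 .$$
By Lemma 4 this cannot hold for all $k\le R$, so a phase has at most $R+1$ rounds. Every phase but the last lowers $f$ by at least $K_0-1\ge K_0/2$. There are thus at most $(2K/K_0+1)(R+1)=O(K/P+P^s)$ rounds, and the output has gradient norm at most $1$.

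Finally take $P=\lfloor n^{1/(Cs^2)}\rfloor$, where $C\ge2$ is the constant in the budget of a round. If $P\ge2$, then $P^{s+1}\le n^{1/s}\le K$, and the total budget is $O(snK/P)$. If $P<2$, the claimed bound follows from the budget $O(nK)$ of finite differences. ∎

### H Miscellaneous

**Lemma 5.** *There are $a_1,\dots,a_{2s}\in\mathbb R^n$ such that for every $\delta>0$ some $\mu>0$ has the following property. Let $\nabla f$ be $1$-Lipschitz and $s$-sparse, let $I$ be a mask, and let $a_{l,I}$ be the projection of $a_l$ onto $X_I$. Then the values $f(w)$ and $f(w+\mu a_{l,I})$, $1\le l\le2s$, determine an $s$-sparse vector within distance $\delta$ of $\nabla_If(w)$.*

*Proof.* Let $a_l=(1^{l-1},2^{l-1},\dots,n^{l-1})$ be the rows of a Vandermonde matrix $\Phi$. Any set of at most $2s$ columns is linearly independent. So there is $\kappa>0$ with $\|\Phi x\|\ge\kappa\|x\|$ for all $2s$-sparse $x$. By smoothness, the vector of difference quotients is within $\mu\sum_l\|a_l\|^2/2$ of $\Phi\nabla_If(w)$. The best $s$-sparse least squares fit is therefore within $\mu\sum_l\|a_l\|^2/\kappa$ of $\nabla_If(w)$. ∎

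The last lemma is an elementary coordinate analogue of the classical argument that a degenerate gradient map is constant along affine leaves [5].

**Lemma 6.** *Let $F$ be $C^1$ on an open axis-parallel box $Q$. Let $U$ be the set of points at which $(F,\nabla F)$ lies in a given open set. Suppose $x$ maximizes $\|\nabla F\|_0$ over $U$, and let $S$ be the support of $\nabla F(x)$. Then $F$ and $\nabla F$ are constant on the slice $\{x'\in Q:x'_S=x_S\}$.*

*Proof.* Let $E$ be the set of points of the slice at which $(F,\nabla F)$ takes the same value as at $x$. It is nonempty and relatively closed. Let $x'\in E$. A small box about $x'$ lies in $U$, and on it the support of $\nabla F$ contains $S$. By maximality the support equals $S$. On this box $F$, and hence $\nabla F$, depends only on the coordinates in $S$. So $E$ is relatively open. Since the slice is connected, $E$ is the whole slice. ∎
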